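# A short convergence proof, under corrected hypotheses, for a Tseng extragradient method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oyewole, Abass, Mebawondu and Aremu stated a strong convergence theorem for an inertial Tseng method with linearized constraints. It concerns pseudomonotone, Lipschitz, weakly sequentially continuous operators in 2-uniformly convex, uniformly smooth Banach spaces. We show that the theorem is false as stated, even on the real line, and give a short proof of it under two additional conditions. The first is that the inertial parameters are bounded by a number less than one or are controlled in the dual norm. It is automatic in Hilbert spaces. The second is that the projected points are eventually feasible, as they are for affine constraints, or that Slater's condition holds and the initial stepsize is small enough. Examples show that neither condition can be omitted. The proof uses none of the customary lemmas on real sequences and, when the projected points are feasible, no preliminary bound on the iterates.

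**Keywords** Variational inequality · Pseudomonotone operator · Tseng's method · Halpern iteration · Banach space · Counterexample

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $F:E\to E^*$. The Variational Inequality Problem (VIP) asks for $x\in C$ with

$$\langle F(x),y-x\rangle\ge 0\qquad\forall\,y\in C. \tag{1.1}$$

Its solution set is written $Sol(F,C)$.

Korpelevich's extragradient method [11] for (1.1) projects twice onto $C$ at each step. Tseng [17] replaced the second projection by an explicit correction. In a Hilbert space his iteration reads

$$y_k=P_C(x_k-\alpha F(x_k)),\qquad x_{k+1}=y_k-\alpha(F(y_k)-F(x_k)). \tag{1.2}$$

Boţ, Csetnek and Vuong [5] proved its weak convergence for pseudomonotone, Lipschitz, weakly sequentially continuous operators. Shehu [16] carried it to 2-uniformly convex, uniformly smooth spaces for monotone Lipschitz operators, and obtained strong convergence by adding a Halpern step [9]. A general theory of that step in Banach spaces is given in [2].

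A second line of work avoids projecting onto $C$ by linearizing the constraints, as in the two-subgradient method of Censor, Gibali and Reich [7]. The resulting points can be infeasible; see [21] for a recent discussion. For monotone problems in Hilbert spaces, He and Wu [10] and Cao and Guo [6] compensate for this by bounding $F$ in terms of the constraint gradient on the boundary of $C$ and restricting the stepsize.

Oyewole et al. [13] combined linearized constraints with (1.2), an inertial term, a Halpern step and the stepsize rule of [20]. Their method is Algorithm 1 below. Their main result [13, Theorem 3.8] asserts that it converges strongly under Assumption 3.1 alone. Two parts of their argument are not justified.

- After (3.12) of [13], the variational inequality is tested at $y_k$, although $y_k$ is only known to lie in a set larger than $C$.
- Inequality (3.13) of [13] needs inertial parameters at most $1$, and (3.4) of [13] transfers a rate of decay through the duality mapping, which need not be Lipschitz.

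Both the projection and the inertial step can in fact destroy convergence. Hence the theorem cannot be proved at its published strength, and we prove a corrected version. The contributions are as follows.

(i) We obtain the conclusion of [13, Theorem 3.8], for the same algorithm, after adding conditions (B1) and (B2) of Assumption 3.2. Condition (B1) restricts the inertia. Condition (B2) asks for eventually feasible $y_k$, or for a Slater point and a small initial stepsize. Both are automatic for affine constraints in a Hilbert space.

(ii) Three examples show that (B1), the Slater point and the bound on the stepsize cannot be omitted.

(iii) The convergence argument is shorter than those of [13] and [16]. Both first prove boundedness. Then [13] applies a lemma of Saejung and Yotkaew [15], while [16] treats two cases with lemmas of Maingé [12] and Xu [19]. Here a single inequality gives boundedness, a vanishing residual and closeness to the limit, at exactly the indices where they are needed. A bound in advance is used only to fix the stepsize threshold in the Slater case.

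(iv) A short argument on a line segment identifies the weak cluster points. It replaces the auxiliary sequences used in [5, 13].

Several ingredients are borrowed. The idea of examining the indices at which the distance to the solution fails to decrease comes from [12, 15]. Estimate (3.3) is Shehu's computation [16]. Identity (P2) is the familiar decomposition of a Bregman distance about a mean [4]. The segment argument adapts Minty's device, and the use of the Slater point is Robinson's error bound [14].

Section 2 collects the facts we use. Section 3 contains the method and the convergence proof, Section 4 the counterexamples, and Section 5 a brief conclusion.

## 2 Preliminaries

From now on, $E$ is a real 2-uniformly convex and uniformly smooth Banach space, and $\rightharpoonup$ denotes weak convergence. The space $E$ is reflexive. Its normalized duality mapping $J:E\to E^*$ is a bijection and is uniformly continuous on bounded sets, and $J^{-1}$ is the duality mapping of $E^*$; see [8]. Put

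$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2 .$$

The function $\phi(\cdot,y)$ is convex and continuous, hence weakly lower semicontinuous.

**Lemma 2.1** [3, 18] *There are constants $c\ge1$ and $\kappa>0$ such that, for all $x,y\in E$ and $\xi,\eta\in E^*$,*

$$\|x-y\|^2\le c\,\phi(x,y), \tag{2.1}$$

$$\|\xi+\eta\|^2\le\|\xi\|^2+2\langle\eta,J^{-1}\xi\rangle+2\kappa^2\|\eta\|^2. \tag{2.2}$$

Taking $\xi=0$ shows that $2\kappa^2\ge1$.

**Lemma 2.2** [1] *Let $D\subset E$ be nonempty, closed and convex, and let $x\in E$. Then $\phi(\cdot,x)$ has a unique minimizer $\Pi_Dx$ on $D$, and*

$$\langle Jx-J\Pi_Dx,\;q-\Pi_Dx\rangle\le0\qquad\forall\,q\in D .$$

We need four properties of $\phi$ and $J$.

(P1) $\phi(p,y)=\phi(p,w)-\phi(y,w)+2\langle Jy-Jw,y-p\rangle$.

(P2) If $Jx=\beta Ju+(1-\beta)Jz$ with $\beta\in[0,1]$, then
$$\phi(p,x)=\beta\,[\phi(p,u)-\phi(x,u)]+(1-\beta)\,[\phi(p,z)-\phi(x,z)].$$
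In particular, $\phi(p,x)\le\beta\phi(p,u)+(1-\beta)\phi(p,z)$.

(P3) If $Jz=Jy+\eta$, then $\phi(p,z)\le\phi(p,y)+2\langle\eta,y-p\rangle+2\kappa^2\|\eta\|^2$.

(P4) $\|x-y\|\le c\,\|Jx-Jy\|$.

Property (P1) follows by expansion. Property (P2) holds because $\phi(p,v)-\phi(x,v)$ is an affine function of $Jv$ and $\phi(x,x)=0$. Property (P3) restates (2.2). Property (P4) follows from (2.1) and $\phi(x,y)+\phi(y,x)=2\langle Jx-Jy,x-y\rangle$.

**Definition 2.3** The operator $F$ is *pseudomonotone* on a set $D$ if, for $x,y\in D$,
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0.$$

**Lemma 2.4** (Minty) *If $F$ is continuous and pseudomonotone on $C$, then*
$$Sol(F,C)=\{x\in C:\langle F(y),y-x\rangle\ge0\ \ \forall\,y\in C\}.$$
*In particular, this set is closed and convex.*

*Proof* Pseudomonotonicity gives one inclusion. For the other, take $y=x+\lambda(q-x)$ with $q\in C$, divide by $\lambda$ and let $\lambda\downarrow0$. □

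## 3 Main result

We first record the hypotheses and the method of [13].

**Assumption 3.1**

(A1) $C=\{x\in E:h_i(x)\le0,\ i=1,\dots,m\}$, where each $h_i:E\to\mathbb R$ is convex, weakly lower semicontinuous and Gâteaux differentiable, and each $h_i'$ is $K$-Lipschitz.

(A2) $F$ is pseudomonotone and $L$-Lipschitz on $E$, with $L>0$. It is weakly sequentially continuous on $C$: if $v_k\in C$ and $v_k\rightharpoonup v$, then $F(v_k)\rightharpoonup F(v)$.

(A3) $Sol(F,C)\neq\emptyset$.

(A4) $\beta_k\in(0,1)$, $\beta_k\to0$, $\sum_k\beta_k=\infty$, $\tau_k>0$ and $\tau_k/\beta_k\to0$.

---

**Algorithm 1** [13, Algorithm 2]

**Initialization:** Fix $\mu\in\big(0,\frac1{2c\kappa^2}\big)$, $\theta>0$, $\alpha_1>0$, $u\in E$ and $x_0,x_1\in C$.

**Step 1:** At iteration $k\ge1$, pick any $\theta_k$ with

$$0\le\theta_k\le\theta,\qquad\theta_k\|x_k-x_{k-1}\|\le\tau_k. \tag{3.1}$$

**Step 2:** Compute

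$$\begin{cases}
w_k=J^{-1}\big((1-\theta_k)Jx_k+\theta_kJx_{k-1}\big),\\
C_k=\{z\in E: h_i(w_k)+\langle h_i'(w_k),z-w_k\rangle\le0,\ i=1,\dots,m\},\\
y_k=\Pi_{C_k}J^{-1}\big(Jw_k-\alpha_kF(w_k)\big),\\
z_k=J^{-1}\big(Jy_k-\alpha_k(F(y_k)-F(w_k))\big),\\
x_{k+1}=J^{-1}\big(\beta_kJu+(1-\beta_k)Jz_k\big).
\end{cases}$$

**Step 3:** If $F(y_k)=F(w_k)$, put $\alpha_{k+1}=\alpha_k$. Otherwise put
$$\alpha_{k+1}=\min\Big\{\alpha_k,\frac{\mu\|y_k-w_k\|}{\|F(y_k)-F(w_k)\|}\Big\}.$$

---

The initial stepsize is called $\alpha_0$ in [13], and the iteration there stops if $x_{k+1}=w_k=y_k$. We study the infinite sequence. The stopping test is never met in the examples of Section 4.

The following conditions are the ones we add.

**Assumption 3.2**

(B1) Either (a) $\theta<1$, or (b) $\theta_k\|Jx_k-Jx_{k-1}\|\le\tau_k$ for all $k$.

(B2) Either (a) $y_k\in C$ for all large $k$, or (b) there is $s\in E$ with $\max_ih_i(s)<0$, and $\alpha_1\le\bar\alpha$.

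Here $\bar\alpha>0$ is the number constructed in Lemma 3.6. It depends only on the problem and on $s$, $u$, $x_0$, $x_1$, $\{\beta_k\}$ and $\{\tau_k\}$.

Assumption 3.1 is in force for the rest of this section. We write

$$p=\Pi_{Sol(F,C)}u,\qquad a_k=\phi(p,x_k),\qquad r_k=\|y_k-w_k\|.$$

The point $p$ exists by Lemmas 2.2 and 2.4.

**Remark 3.3** By induction, $\alpha_k\ge\min\{\alpha_1,\mu/L\}$. Since $\{\alpha_k\}$ is nonincreasing, $\alpha_k/\alpha_{k+1}\to1$. Convexity of the $h_i$ gives $C\subset C_k$, so Lemma 2.2 yields

$$\alpha_k\langle F(w_k),y_k-q\rangle\le\langle Jw_k-Jy_k,y_k-q\rangle\qquad\forall\,q\in C. \tag{3.2}$$

**Lemma 3.4** *Suppose that, along a subsequence, $y_k\rightharpoonup\bar x$, $r_k\to0$ and $\operatorname{dist}(y_k,C)\to0$. Then $\bar x\in Sol(F,C)$.*

*Proof* All limits are taken along the subsequence. Choose $v_k\in C$ with $\|v_k-y_k\|\to0$. Then $v_k\rightharpoonup\bar x$, so $\bar x\in C$. Fix $q\in C$. The right side of (3.2) tends to $0$, because $J$ is uniformly continuous on bounded sets. As $\inf_k\alpha_k>0$ and $F$ is Lipschitz,

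$$\limsup\,\langle F(v_k),v_k-q\rangle\le0 .$$

Suppose that $\langle F(\bar x),\bar x-q\rangle>0$. Put $q'=\bar x+\lambda(q-\bar x)\in C$, with $\lambda\in(0,1)$ so small that $\langle F(q'),\bar x-q\rangle>0$. Then
$$\langle F(q'),v_k-q'\rangle\to\lambda\langle F(q'),\bar x-q\rangle>0.$$
By pseudomonotonicity, $\langle F(v_k),v_k-q'\rangle\ge0$ for large $k$. For these $k$,

$$\langle F(v_k),v_k-q\rangle\ge\langle F(v_k),q'-q\rangle\to(1-\lambda)\langle F(\bar x),\bar x-q\rangle>0,$$

which is a contradiction. □

To treat both alternatives of (B1) together, put $t=\theta$ in case (a) and $t=0$ in case (b). Thus $0\le t<1$. Define

$$\Gamma_k=\max\{a_k,\ (1-t)a_k+ta_{k-1}\},\qquad\delta_k=\frac{c\tau_k+2\kappa^2\tau_k^2}{\beta_k}.$$

By (A4), $\delta_k\to0$.

**Lemma 3.5** *Under* (B1), *for every $k\ge1$,*

$$\phi(p,z_k)\le\phi(p,w_k)-\frac{r_k^2}{c}+2\kappa^2\alpha_k^2\|F(y_k)-F(w_k)\|^2-2\alpha_k\langle F(y_k),y_k-p\rangle, \tag{3.3}$$

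$$\phi(p,w_k)\le\Gamma_k+\beta_k\delta_k(1+\Gamma_k). \tag{3.4}$$

*Proof* By (P3),
$$\phi(p,z_k)\le\phi(p,y_k)-2\alpha_k\langle F(y_k)-F(w_k),y_k-p\rangle+2\kappa^2\alpha_k^2\|F(y_k)-F(w_k)\|^2.$$
By (P1), (2.1) and (3.2),
$$\phi(p,y_k)\le\phi(p,w_k)-r_k^2/c-2\alpha_k\langle F(w_k),y_k-p\rangle.$$
Adding these gives (3.3).

Under (B1)(a), property (P2) gives $\phi(p,w_k)\le(1-\theta_k)a_k+\theta_ka_{k-1}\le\Gamma_k$.

Under (B1)(b), we have $\|Jw_k-Jx_k\|\le\tau_k$ and $\Gamma_k=a_k$. Apply (P3) and use $2\|x_k-p\|\le1+\|x_k-p\|^2\le c(1+a_k)$. This gives $\phi(p,w_k)\le a_k+c\tau_k(1+a_k)+2\kappa^2\tau_k^2$, and (3.4) follows. □

**Lemma 3.6** *Under* (B1) *and* (B2), *there are $\sigma>0$ and $M\ge0$ such that, for all large $k$,*

$$\phi(p,z_k)\le\phi(p,w_k)-\sigma r_k^2,\qquad\operatorname{dist}(y_k,C)\le Mr_k^2. \tag{3.5}$$

*Proof under* (B2)(a). Take $M=0$. For large $k$, Lemma 2.4 gives $\langle F(y_k),y_k-p\rangle\ge0$. By (3.3) and Step 3,
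$$\phi(p,z_k)\le\phi(p,w_k)-\Big(\frac1c-2\kappa^2\mu^2\frac{\alpha_k^2}{\alpha_{k+1}^2}\Big)r_k^2 .$$
The bracket tends to $1/c-2\kappa^2\mu^2$, which is positive because $\mu<1/(2c\kappa^2)\le1$. □

*Proof under* (B2)(b). Let $\alpha_1\le1$. We construct $\bar\alpha$ and prove (3.5) for every $k$, with $\sigma=1/(2c)$, by induction. Assume (3.5) at all indices $j<k$.

We first place $y_k$ in a fixed ball. Put $A_j=\max\{2+2\phi(p,u),\,1+a_j,\,1+a_{j-1}\}$. By (3.4), $1+\phi(p,w_j)\le(1+\beta_j\delta_j)A_j$. For $j<k$, (P2) and the induction hypothesis give

$$1+a_{j+1}\le\tfrac12\beta_jA_j+(1-\beta_j)(1+\beta_j\delta_j)A_j\le\big(1+(\delta_j-\tfrac12)^+\big)A_j .$$

Hence $A_k\le A_1\prod_{j\ge1}\big(1+(\delta_j-\frac12)^+\big)$, and only finitely many factors differ from $1$. So $w_k$ and $g_k=J^{-1}(Jw_k-\alpha_kF(w_k))$ obey bounds that do not depend on $k$, $\alpha_1$, $\mu$ or the $\theta_j$. Since $p\in C_k$, we have $\phi(y_k,g_k)\le\phi(p,g_k)$. By (2.1), $y_k$ lies in a ball $B$ that is independent of the same quantities, and we may assume $s\in B$. Let $\Lambda$ be a Lipschitz constant of $y\mapsto\langle F(y),y-p\rangle$ on $B$.

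Next we find a feasible point near $y_k$. Convexity and $y_k\in C_k$ give

$$h_i(y_k)\le h_i(w_k)+\langle h_i'(y_k),y_k-w_k\rangle\le\langle h_i'(y_k)-h_i'(w_k),y_k-w_k\rangle\le Kr_k^2 .$$

With $\gamma=-\max_ih_i(s)>0$, convexity then shows that

$$v_k=\frac{\gamma y_k+Kr_k^2s}{\gamma+Kr_k^2}\in C,\qquad\|y_k-v_k\|\le\frac K\gamma\|y_k-s\|\,r_k^2. \tag{3.6}$$

This proves the second part of (3.5) with $M=(K/\gamma)\operatorname{diam}B$.

Finally, $v_k\in B$ and $\langle F(v_k),v_k-p\rangle\ge0$, so $\langle F(y_k),y_k-p\rangle\ge-\Lambda Mr_k^2$. By (3.3),

$$\phi(p,z_k)\le\phi(p,w_k)-\Big(\frac1c-2\kappa^2L^2\alpha_1^2-2\Lambda M\alpha_1\Big)r_k^2 .$$

Choose $\bar\alpha\in(0,1]$ with $2\kappa^2L^2\bar\alpha^2+2\Lambda M\bar\alpha\le1/(2c)$. This choice does not depend on $k$, and for $\alpha_1\le\bar\alpha$ it completes the induction. □

We can now prove the corrected form of [13, Theorem 3.8].

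**Theorem 3.7** *Under Assumptions 3.1 and 3.2, the sequence $\{x_k\}$ of Algorithm 1 converges strongly to $p=\Pi_{Sol(F,C)}u$.*

*Proof* Put $b_k=\phi(p,u)-\phi(x_{k+1},u)$, so that $b_k\le\phi(p,u)$. Consider only $k$ so large that (3.5) holds and $\beta_k,\delta_k\le\frac12$. By (P2), (3.5) and (3.4),

$$a_{k+1}\le\beta_kb_k+(1-\beta_k)\phi(p,z_k)\le\Gamma_k+\beta_k\big(b_k+\delta_k-\tfrac12\Gamma_k\big)-\tfrac12\sigma r_k^2. \tag{3.7}$$

Fix $\varepsilon>0$, and let $N$ be the set of those $k$ for which $a_{k+1}>\Gamma_k-\varepsilon\beta_k$. We claim that $\Gamma_{k+1}\le3\varepsilon$ for all large $k\in N$.

We may suppose that $N$ is infinite, and we take limits along $N$. For $k\in N$, (3.7) gives

$$\Gamma_k+\sigma\,\frac{r_k^2}{\beta_k}<2(\varepsilon+b_k+\delta_k). \tag{3.8}$$

The right side is bounded above. Therefore $\Gamma_k$ is bounded and $r_k\to0$ along $N$. By (3.4), $w_k$ and $y_k$ are bounded along $N$, and (P4) gives

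$$\|x_{k+1}-y_k\|\le c\big(\beta_k\|Ju-Jy_k\|+\alpha_1Lr_k\big)\to0 .$$

By (3.5) and Lemma 3.4, every weak cluster point of the bounded sequence $\{x_{k+1}\}_{k\in N}$ lies in $Sol(F,C)$. The function $\phi(\cdot,u)$ is weakly lower semicontinuous, and $p$ minimizes it on $Sol(F,C)$. Hence $\limsup b_k\le0$. Now (3.8) gives $\limsup\Gamma_k\le2\varepsilon$, and (3.7) gives $\limsup a_{k+1}\le2\varepsilon$. The claim follows, since $\Gamma_{k+1}\le\max\{a_{k+1},\Gamma_k\}$.

If $k\notin N$, then $a_{k+1}\le\Gamma_k-\varepsilon\beta_k$ and $a_k\le\Gamma_k$, so $\Gamma_{k+1}\le\Gamma_k-(1-t)\varepsilon\beta_k$. Thus, for all large $k$,

$$\Gamma_{k+1}\le\max\{3\varepsilon,\ \Gamma_k-(1-t)\varepsilon\beta_k\}.$$

Since $\Gamma_k\ge0$ and $\sum_k\beta_k=\infty$, the sequence $\{\Gamma_k\}$ eventually enters $[0,3\varepsilon]$ and stays there. As $\varepsilon$ is arbitrary, $\|x_k-p\|^2\le c\,\Gamma_k\to0$. □

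**Corollary 3.8** *Assume* (A2)–(A4) *and* (B1). *Then $x_k\to p$ for every $\alpha_1>0$ in each of the following cases:*

(i) (A1) *holds and all the $h_i$ are affine;*

(ii) *$C$ is any nonempty closed convex set, and Algorithm 1 is run with $C$ in place of $C_k$.*

*If $E$ is a Hilbert space,* (B1) *may be omitted.*

*Proof* In both cases $C_k=C$, so (B2)(a) holds. Under (B2)(a), the proofs above use the $h_i$ only to know that $C_k$ is a closed convex set containing $C$. In a Hilbert space $J$ is the identity, so (3.1) implies (B1)(b). □

**Remark 3.9** In any of our spaces, (B1)(b) can be enforced by writing $\|Jx_k-Jx_{k-1}\|$ for $\|x_k-x_{k-1}\|$ in (3.1). Corollary 3.8 requires no knowledge of $L$. That feature is lost under (B2)(b), because $\bar\alpha$ depends on $L$.

## 4 Counterexamples

Each example satisfies Assumption 3.1 and uses a constant operator $F$. Hence $\alpha_k=\alpha_1$ and $z_k=y_k$, whatever the value of $\mu$. Each one alone disproves [13, Theorem 3.8].

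**Example 4.1** (The Slater point cannot be omitted.) Let $E=\mathbb R$, $h_1(x)=x^2$, $F\equiv1$ and $u=1$. Then $C=Sol(F,C)=\{0\}$, and (B1)(b) holds. We show that $x_k\not\to0$ for *every* admissible choice of the parameters.

Here $C_k=\{z:w_k(2z-w_k)\le0\}$. Consequently

$$y_k\le w_k-\alpha_1\ \text{ if } w_k\ge0,\qquad y_k=w_k/2\ \text{ if } w_k<0 .$$

In particular, $y_k\ne w_k$. Suppose that $x_k\to0$. Then $w_k\to0$ and $y_k\to0$, so $w_k<0$ for all large $k$. For all large $k$ it follows that

$$x_{k+1}=\beta_k+(1-\beta_k)\frac{w_k}2\ge\beta_k+w_k\ge x_k+\beta_k-\tau_k\ge x_k+\frac{\beta_k}2 .$$

This forces $x_k\to\infty$, a contradiction.

**Example 4.2** (The bound on the stepsize cannot be omitted.) In the Euclidean plane, let $h_1(\xi,\zeta)=\xi^2-\zeta$ and $F\equiv(0,1)$. Slater's condition and (B1)(b) hold, and $Sol(F,C)=\{(0,0)\}$. Take

$$u=(0,0),\quad x_0=x_1=(1,1),\quad\alpha_1=2,\quad\theta_k=0,\quad\beta_k=\frac1{2k+1},\quad\tau_k=\beta_k^2 .$$

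Write $x_k=(\xi_k,\zeta_k)$. The formula for the projection onto a half-plane gives

$$y_k=\big((1-2\lambda_k)\xi_k,\ \zeta_k-2+\lambda_k\big),\qquad\lambda_k=\frac{(\xi_k^2-\zeta_k+2)^+}{1+4\xi_k^2},\qquad x_{k+1}=(1-\beta_k)y_k .$$

If $\xi$ is a rational number with odd denominator, then $1+4\xi^2$ is a quotient of odd integers. By induction, $\xi_k$, $\zeta_k$ and $\lambda_k$ are all rational with odd denominators. Hence $\lambda_k\ne\frac12$, and so $\xi_k\ne0$ for every $k$. Also $y_k\ne w_k$, since equality would require both $\lambda_k=0$ and $\lambda_k=2$.

If $x_k\to(0,0)$, then $\lambda_k\to2$ and $|\xi_{k+1}/\xi_k|\to3$. This is impossible for a sequence of nonzero numbers tending to $0$.

**Example 4.3** (Condition (B1) cannot be omitted, even for $\theta=1$.) Let $E=\mathbb R^2$ with the $\ell_{4/3}$ norm, which is 2-uniformly convex and uniformly smooth. Let $h_1\equiv-1$ and $F\equiv0$. Then $C_k=C=Sol(F,C)=E$, so (B2)(a) holds, $y_k=w_k$ and $p=u$. The dual norm is the $\ell_4$ norm, and

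$$G(\rho):=J^{-1}(1,\rho)=(1+\rho^4)^{-1/2}(1,\rho^3),\qquad\rho\in\mathbb R .$$

Take $u=G(1)$, $x_0=x_1=G(-1)$ and $\theta=1$. For $n\ge1$, put

$$\beta_{2n-1}=\frac1{n+1},\quad\beta_{2n}=\frac1{(n+1)^2},\quad\theta_{2n-1}=0,\quad\theta_{2n}=1,\quad\tau_{2n-1}=\tau_{2n}=\frac2{n^3}.$$

Then (A4) holds and $w_{2n-1}=w_{2n}=x_{2n-1}$. Thus $x_k=G(\rho_k)$, where $\rho_1=-1$ and

$$\rho_{2n}=\beta_{2n-1}+(1-\beta_{2n-1})\rho_{2n-1},\qquad\rho_{2n+1}=\beta_{2n}+(1-\beta_{2n})\rho_{2n-1}.$$

By induction, $\rho_{2n-1}=-1/n$ and $\rho_{2n}=0$. Condition (3.1) is satisfied, because

$$\|x_{2n}-x_{2n-1}\|=\|G(0)-G(-1/n)\|\le\tfrac12n^{-4}+n^{-3}\le\tau_{2n}.$$

Since $w_k\ne u$, we never have $x_{k+1}=w_k$. Finally, $x_k\to G(0)=(1,0)$, which is not $p$.

## 5 Conclusion

The convergence theorem of [13] fails under its published hypotheses, for two independent reasons: the linearized constraints and the inertial step. Its conclusion holds once the inertia satisfies (B1) and either the projected points are eventually feasible or a Slater point exists and the initial stepsize is small enough. Under these conditions the proof reduces to one alternative: at each late step, $\Gamma_k$ either falls by a fixed multiple of $\beta_k$ or is small after the step. We have not determined the largest admissible stepsize in the Slater case.
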